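# WHEN PREDICTING ZERO IS MIN-MAX OPTIMAL: UNPENALIZED LINEAR PREDICTION WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the min-max regret of predicting $n$ real samples bounded by $A$, under squared error, against linear predictors of order $m$. Their coefficients are selected by $K$-valued side information and are neither bounded nor penalized. Kozat and Singer gave a lower bound of order $mKA^2\ln n$ for this regret. When the $m$ initial samples are arbitrary, we show that it equals $nA^2$ for every $n$ if and only if $m\ge3$ and $K\ge4$. Always predicting zero is then optimal. We also find the limiting regret per sample for all $m\le3$ and all $K$. In units of $A^2$, the values are $0$, $1/3$, $4-2\sqrt3$, $12-8\sqrt2$ and $1$. If the initial samples are zero, exactly one of these cases changes: for $m=3$ and $K=4$ the limit drops from $1$ to $0.873\ldots$. The lower bounds use, and require, coefficients exponentially large in $n$.

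## 1. INTRODUCTION

This paper concerns the prediction of an individual real sequence $x[1],\dots,x[n]$, with $|x[t]|\le A$, accompanied by states $s[t]\in\{1,\dots,K\}$. In round $t$, a sequential algorithm sees the past and the current state, and then outputs $\hat x[t]$. Its competitor chooses one coefficient vector per state in hindsight and applies it to the *window* $z_t=(x[t-1],\dots,x[t-m])$. The min-max regret is

$$
R_n(m,K)=\inf_{\hat x}\ \sup_{x,s}\Big\{\sum_{t=1}^n(x[t]-\hat x[t])^2-\inf_{w_1,\dots,w_K\in\mathbb R^m}\sum_{t=1}^n\big(x[t]-w_{s[t]}^Tz_t\big)^2\Big\}. \tag{1}
$$

The supremum includes the initial window $z_1\in[-A,A]^m$, which the algorithm is shown. We write $R_n^0(m,K)$ for the same quantity with $z_1=0$. Both scale as $A^2$, so we take $A=1$.

Kozat and Singer posed this game and gave a lower bound of order $mK\ln n$ [1, Theorem 8]. Their upper bound of the same order [1, Theorem 7] charges the competitor a penalty $\delta\|w_i\|^2$, which is absent from (1). We ask how far the lower bound can be raised.

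Predicting zero shows that $R_n\le n$, and restarting shows that $R_{n+n'}\le R_n+R_{n'}$. The rate

$$\rho(m,K)=\lim_n R_n/n=\inf_n R_n/n$$

therefore exists and lies in $[0,1]$. We prove that it takes the following values.

| | $K=1$ | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|---|
| $m=1$ | $0$ | $0$ | $0$ | $0$ |
| $m=2$ | $0$ | $1/3$ | $1/3$ | $1/3$ |
| $m=3$ | $0$ | $4-2\sqrt3$ | $12-8\sqrt2$ | $1$ |
| $m\ge4$ | $0$ | in $[4/7,\ 12-8\sqrt2]$ | in $[12-8\sqrt2,\ 0.91]$ | $1$ |

Thus $R_n=n$ for every $n$ exactly when $m\ge3$ and $K\ge4$. The threshold has a geometric cause. A state produces linear regret only while its windows stay near a subspace of codimension two. Such a subspace contains at most a quarter of the sign patterns in $\{\pm1\}^m$, so a sequence of fair coin flips needs four states.

We then turn to a zero initial window. The same values and bounds hold, except when $K=4$ and $m\ge3$. For $(m,K)=(3,4)$ the rate becomes $0.873\ldots$, so three initial samples change the regret by a constant fraction of $n$. We do not determine the two interval entries exactly, nor the rate from a zero window when $K=4$ and $m\ge4$.

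These results do not conflict with the penalized bound. With $\delta=W^{-2}$, that bound gives regret at most $K+mK\ln(1+nW^2)$ against vectors of norm at most $W$. Linear regret therefore requires exponentially large coefficients.

The logarithmic theory of linear prediction is developed in [2], [3]. For regression with freely chosen regressors, Gaillard, Gerchinovitz, Huard and Stoltz [4] asked whether logarithmic regret is possible uniformly over coefficients and regressors. The closest earlier work is the answer of Chen, Qian, Rakhlin and Zhivotovskiy [5]: it is possible in dimension one, while no sublinear bound holds in higher dimension. Their first result gives the row $m=1$ above. Their second suggests linear growth for $m,K\ge2$, since a spare state can write regressors into the signal. Our contribution is the threshold and the exact rates, which arise because every target here is also a later regressor.

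Lemma 1 extends the one-dimensional phenomenon of [5] by a covering argument. Lemma 2 adapts to overlapping windows an idea found in [5] and in Kotłowski [6], which is to present a large regressor on which the current fit predicts zero.

## 2. FIRST- AND SECOND-ORDER PREDICTORS

We begin with an algorithm that will serve for every order. Throughout, $m$ and $K$ are fixed, and asymptotic notation may depend on them. All lines, planes and hyperplanes pass through the origin. We use two known facts, for samples and predictions in $[-1,1]$.

* **Aggregation** [3]. Any $N$ sequential predictors can be combined into one whose loss exceeds that of the best of them by at most $2\ln N$.
* **State-constant prediction** [1, Theorem 3]. Given side information with $N$ values, there is a predictor whose loss exceeds that of the best function of the side information by at most $N(1+\ln n)$.

Let $w_i^*$ be a least squares solution for the rounds in state $i$. Its fitted values are an orthogonal projection of the targets, so $|w_i^{*T}z_t|\le\sqrt n$ whenever $s[t]=i$. The first lemma shows that one unexplored direction does little harm.

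**Lemma 1:** *Suppose the algorithm has selected $m-1$ linearly independent windows from past rounds in state $i$. Let $h_j$ be the distance of the $j$th from the span of its predecessors, and put*

$$B_j=1+\Big(\sqrt n+\sqrt m\sum_{l<j}B_l\Big)\Big/h_j .$$

*Then the remaining rounds in state $i$ can be predicted, with values in $[-1,1]$, with a loss that exceeds that of $w_i^*$ on those rounds by at most $6\sum_{j<m}\ln B_j+O(\ln n)$.*

**Proof:** Orthonormalize the selected windows to get $e_1,\dots,e_{m-1}$, and complete the basis with $e_m$. Write $w_i^*=\sum_j\theta_je_j$ and $u_t=e_m^Tz_t$. Windows have norm at most $\sqrt m$, so

$$h_j|\theta_j|\le\sqrt n+\sqrt m\sum_{l<j}|\theta_l|,\qquad j<m.$$

Hence $|\theta_j|\le B_j$ for $j<m$. In every round of state $i$, it follows that

$$|\theta_mu_t|\le B:=\sqrt n+\sqrt m\sum_{j<m}B_j.$$

Let $t_0$ be the first remaining round of state $i$ with $|\theta_mu_t|>1/n$, and let $t_0=\infty$ if there is none. If $t_0$ is finite, put $\phi=\theta_mu_{t_0}$. Then $|\phi|\le B$, and $|u_t/u_{t_0}|\le nB$ in every round of state $i$.

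Consider all the rules

$$\sum_{j<m}\theta_j'\,e_j^Tz_t+\phi'\,\frac{u_t}{u_{t_0'}}\,\mathbf 1\{t\ge t_0'\},$$

clipped to $[-1,1]$. Here $t_0'\in\{1,\dots,n,\infty\}$, each $\theta_j'$ is a multiple of $1/n$ in $[-B_j,B_j]$, and $\phi'$ is a multiple of $1/(n^2B)$ in $[-B,B]$. The last term is omitted when it is undefined. Every such rule is sequential.

Take $t_0'=t_0$ and round the true parameters toward zero. The resulting rule is within $(m+1)/n$ of the clipped value of $w_i^{*T}z_t$ in every remaining round of the state. Its excess loss is therefore at most $4(m+1)$. The number of rules is at most

$$(n+1)(2n^2B^2+1)\prod_{j<m}(2nB_j+1).$$

Since $\ln B\le\sum_j\ln B_j+O(\ln n)$, aggregation proves the lemma. ∎

The algorithm keeps a subspace $V_i$ for each state, initially $\{0\}$. Before predicting in state $i$, it classifies the round.

* The round is **regular** if $\dim V_i=m-1$. The algorithm uses Lemma 1 with the windows that generated $V_i$.
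* The round is **new** if $\dim V_i\le m-2$ and $\operatorname{dist}(z_t,V_i)>1/n$. The algorithm predicts zero and adjoins $z_t$ to $V_i$.
* Otherwise the round is **singular**. The predictions for these rounds are specified below.

There are at most $K(m-1)$ new rounds, and every $h_j$ exceeds $1/n$. The competitor's loss on singular rounds is nonnegative, so

$$\text{regret}\le(\text{loss of the algorithm on singular rounds})+O(\ln n). \tag{2}$$

**Theorem 1:** *For every $K$, we have $R_n(1,K)=O(\ln n)$ and $R_n(2,K)\le n/3+O(\ln n)$.*

**Proof of Theorem 1:** For $m=1$ every round is regular. For $m=2$, predict zero in singular rounds, where $\|z_t\|\le1/n$. If $|x[t]|>1/n$, neither of the next two rounds is singular. The loss on singular rounds is thus at most $\lceil n/3\rceil+1/n$. ∎

All our lower bounds rest on the next lemma. It produces a tiny causal sequence from which two coefficients, chosen in hindsight, recover each sign one step early.

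**Lemma 2:** *Fix integers $b\ge2$ and $n\ge1$, and let $0<\epsilon<1/2$. To each $\sigma\in\{\pm1\}^n$ one can assign positive numbers $d_{1-b},\dots,d_n$ and reals $\alpha,\beta$ such that $\sum_td_t\le\epsilon$ and*

$$|\alpha d_{t-1}+\beta d_{t-b}-\sigma_t|\le\epsilon,\qquad 1\le t\le n. \tag{3}$$

*Each $d_t$ depends only on $\sigma_1,\dots,\sigma_t$, and is a constant for $t\le0$.*

**Proof:** Put $\Lambda=1+4/\epsilon$ and $\lambda_0=\Lambda^{b-1}$. Let $D_t=8n\Lambda^{t+b-1}$ for $1-b\le t<0$, and define recursively

$$D_t=\lambda_tD_{t+1-b}\quad(0\le t\le n),\qquad \lambda_t=\lambda_{t-1}-\sigma_t/D_{t-b}\quad(1\le t\le n).$$

We claim that

$$|\lambda_t-\lambda_0|\le\frac1{2n},\qquad \frac12\le\frac{D_t}{8n\Lambda^{t+b-1}}\le2.$$

By induction, the first quantity is at most $\sum_{j\ge0}(4n\Lambda^j)^{-1}\le1/(2n)$. The ratio is then a product of at most $n+1$ factors $\lambda_u/\lambda_0$, each within $1/(4n)$ of one. This proves the claim.

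Now

$$D_{t-1}-\lambda_nD_{t-b}=(\lambda_{t-1}-\lambda_n)D_{t-b}=\sigma_t+\sum_{u=t+1}^n\sigma_u\frac{D_{t-b}}{D_{u-b}},$$

and the last sum has magnitude at most $4/(\Lambda-1)=\epsilon$. Take $\eta=\epsilon/(32n\Lambda^{n+b-1})$, $d_t=\eta D_t$, $\alpha=1/\eta$ and $\beta=-\lambda_n/\eta$. ∎

**Theorem 2:** *For $K\ge2$, we have $R_n(2,K)\ge R_n^0(2,K)\ge\lfloor n/3\rfloor$.*

**Proof of Theorem 2:** Apply Lemma 2 with $b=2$ to independent fair signs. Output the blocks $(d_{j-2},d_{j-1},\sigma_j)$ for $1\le j\le\lfloor n/3\rfloor$, and pad with zeros. Give the last sample of each block state 2, and all other samples state 1.

With $w_1=0$ and $w_2=(\alpha,\beta)$, every error of the competitor is at most $\epsilon$. Any algorithm has expected loss at least one on each $\sigma_j$. Let $\epsilon\to0$. ∎

Theorems 1 and 2 give the rate $1/3$ at order two, however many states are added beyond the second.

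## 3. THIRD-ORDER PREDICTORS

From order three on, a singular window can contain large samples, and we need a better prediction on singular rounds. Call a maximal interval without new rounds an *epoch*. The subspaces are fixed within an epoch, and there are at most $K(m-1)+1$ epochs.

Partition $[-1,1]^m$ into $\lceil n^{1/(2m)}\rceil^m$ equal cubes. On the singular rounds of each epoch, run a fresh state-constant predictor whose side information is the cube containing $z_t$. Call the complete algorithm $\mathcal A$.

We analyze $\mathcal A$ by the standard device of taking limits of empirical distributions. A *source* is a stationary process $(X_t)_{t\in\mathbb Z}$ with values in $[-1,1]$. For a source and a Borel set $G\subset\mathbb R^m$, write

$$Z_t=(X_{t-1},\dots,X_{t-m}),\qquad v_t=\operatorname{Var}(X_t\mid Z_t),\qquad J(G)=E\big[v_0\mathbf 1\{Z_0\in G\}\big].$$

We say that $G$ *carries* the source if $P(Z_0\in G)=1$.

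**Lemma 3:** *Let $m\ge2$. Every sequence of inputs with $n\to\infty$ has a subsequence along which the number of epochs is constant and the relative length of each epoch converges. For each epoch with limiting relative length $f>0$, the subsequence can be chosen so that the following hold.*

1. *The set $I$ of states with $\dim V_i\le m-2$ is constant. For $i\in I$, the subspace $V_i$ has constant dimension and converges to a subspace $U_i$.*
2. *For some source, the loss of $\mathcal A$ on the singular rounds of the epoch is at most $fJ(G)n+o(n)$, where $G=\bigcup_{i\in I}U_i$.*
3. *If $|I|=K$, then $G$ carries this source.*

**Proof:** Compactness gives all the assertions through item 1. It also lets us assume that the empirical distribution of $(x[t],z_t)$ over the epoch converges weakly. In the limit, the first $m$ and last $m$ coordinates have the same law. The limit is therefore the law of $(X_0,Z_0)$ for a stationary Markov process of order $m$.

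If $I$ is empty, there are no singular rounds. Otherwise $\operatorname{dist}(z_t,G)\to0$ uniformly over the singular rounds. When $|I|=K$, every round of the epoch is singular, which proves item 3.

For item 2, let $g$ be continuous on $[-1,1]^m$, and put $\chi_r(z)=\max\{0,1-\operatorname{dist}(z,G)/r\}$ for $r>0$. Functions constant on the cubes approximate $g$ uniformly, and the state-constant predictor has regret $O(\sqrt n\ln n)$. Also $\chi_r(z_t)\to1$ uniformly over singular rounds. The loss on those rounds is therefore at most

$$fn\,E\big[(X_0-g(Z_0))^2\chi_r(Z_0)\big]+o(n).$$

Let $r\to0$, and then let $g(Z_0)$ tend to $E[X_0\mid Z_0]$ in $L^2$. ∎

By (2) and Lemma 3, we have $\rho(m,K)\le c$ whenever $J(G)\le c$ for every source in both of the following cases.

* **Case A:** $G$ is a union of $K-1$ subspaces of codimension two.
* **Case B:** $G$ is a union of $K$ such subspaces and carries the source.

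The next lemma quantifies the conflict between staying in a subspace and being hard to predict. Put

$$\rho_2=4-2\sqrt3\approx0.536,\qquad \rho_3=12-8\sqrt2\approx0.686.$$

These numbers satisfy $(1-\rho_2/2)^2=\rho_2$ and $(1-\rho_3/4)^2=\rho_3$.

**Lemma 4:** *Let $0\le\kappa\le2$. For a random variable $X\in[-1,1]$ and a real number $c$,*

$$\operatorname{Var}X\le(1-\kappa/4)^2+\kappa P(X\ne c). \tag{4}$$

*For any source, Borel set $G$ and hyperplane $H$,*

$$J(G)\le(1-\kappa/4)^2P(Z_0\in G)+\kappa P(Z_0\notin H). \tag{5}$$

*In particular, $J(H)\le\rho_3$. If $H$ carries the source, then $v_0=0$ almost surely.*

**Proof:** By symmetry, assume $c\ge0$. The quantity $(X-\kappa/4)^2$ is at most $(1-\kappa/4)^2$ when $X\ge0$. It is always at most $(1-\kappa/4)^2+\kappa$. This gives (4).

Solve the equation of $H$ for its first coordinate with a nonzero coefficient, say the $d$th. The event $Z_d\in H$ then has the form $X_0=c(Z_0)$, which proves the last assertion. Apply (4) conditionally on $Z_0$, integrate over $\{Z_0\in G\}$, and use stationarity to get (5). Taking $G=H$ and $\kappa=\rho_3$ gives $J(H)\le\rho_3$. ∎

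For $m=3$, the subspaces in Cases A and B are lines. The *shadow* of a line is its image under $(y_1,y_2,y_3)\mapsto(y_2,y_3)$. For a line $\ell\subset\mathbb R^2$, let $H_\ell$ be the plane $\{y:(y_1,y_2)\in\ell\}$. We will use the following observation.

**(S)** Let $G$ be a finite union of lines. Suppose that no line other than $\ell$ is the shadow of two of them. If $Z_0\notin H_\ell$, then at most one value of $X_0$ gives $Z_1\in G$.

Indeed, $(X_{-1},X_{-2})$ is then nonzero and lies in the shadow of at most one of the lines, and the projection is injective on that line. For at most three lines, a suitable $\ell$ always exists.

**Theorem 3:** *We have $\rho(m,1)=0$ for every $m$. At order three, $\rho(3,2)\le\rho_2$ and $\rho(3,3)\le\rho_3$.*

**Proof of Theorem 3:** *One state.* Theorem 1 covers $m=1$. For $m\ge2$, the set $G$ is empty in Case A, and Lemma 4 gives $v_0=0$ in Case B.

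*Three states.* In Case A the two lines lie in a plane, so $J(G)\le\rho_3$. In Case B, observation (S) shows that $v_0=0$ off $\{Z_0\in H_\ell\}$. Hence $J(G)=J(H_\ell)\le\rho_3$.

*Two states, Case B.* If both shadows lie in a line $\ell$, then $H_\ell$ carries the source. Otherwise the projection is injective on $G$, so $(X_{-1},X_{-2})$ determines $X_0$. Either way, $v_0=0$.

*Two states, Case A.* Here $G$ is a single line. If it lies in $\{y_3=0\}$, then $J(G)\le P(X_0=0)$. Also $J(G)\le EX_0^2\le P(X_0\ne0)$, so $J(G)\le1/2<\rho_2$.

Otherwise $G$ is spanned by a vector $(q,r,1)$. Define the events

$$G_t=\{Z_t\in G\},\qquad F_t=G_t\cap\{X_t\ne rX_{t-1}\}.$$

The event $G_{t+2}$ implies $X_t=rX_{t-1}$. So does $G_t\cap G_{t+1}$, on which $X_t=qX_{t-2}=qrX_{t-3}=rX_{t-1}$. Thus $G_0$, $F_{-1}$ and $F_{-2}$ are pairwise disjoint. By (4) with $\kappa=2\rho_2$,

$$J(G)\le\rho_2\big(P(G_0)+2P(F_0)\big)\le\rho_2. \qquad ∎$$

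Both order-three bounds are attained, and a fourth state gives the largest possible regret.

**Theorem 4:** *Let $m\ge3$. Then $\rho(m,2)\ge\rho_2$ and $\rho(m,3)\ge\rho_3$. For $K\ge4$ and every $n\ge1$, we have $R_n(m,K)=n$.*

**Proof of Theorem 4:** We give the construction for any $2\le b\le m-1$, although only $b=2$ is needed here. Take signs $\sigma_{-b},\dots,\sigma_n$ and put $\tau_t=\sigma_t\sigma_{t-1}$. Apply Lemma 2 to $\sigma_1,\dots,\sigma_n$ and define

$$x[-b]=(1-\epsilon)\sigma_{-b},\qquad x[t]=\tau_tx[t-1]+d_t\quad(t>-b). \tag{6}$$

Set any earlier samples to zero. Since $\sigma_tx[t]=\sigma_{t-1}x[t-1]+\sigma_td_t$, we have $\sigma_tx[t]\in[1-2\epsilon,1]$. Moreover, $x[t]$ depends only on the signs up to time $t$.

By (3), the number

$$\alpha\big(x[t-1]-\tau_{t-1}x[t-2]\big)+\beta\big(x[t-b]-\tau_{t-b}x[t-b-1]\big) \tag{7}$$

is within $3\epsilon$ of $x[t]$. For each of the four values of the *pattern* $(\tau_{t-1},\tau_{t-b})$, expression (7) is a fixed linear function of the window.

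Declare some patterns *live*, and give each its own state with the coefficients in (7). Any remaining patterns share one *copying* state, with coefficients $(1,0,\dots,0)$.

Start with $\sigma_t=1$ for $t\le0$, and generate the later signs at random. At a live pattern, take $\tau_t=-1$ with a probability $p_t$ that depends on the pattern. At any other pattern, take $\tau_t=1$ and put $p_t=0$. The copying state then has error $d_t\le\epsilon$.

The competitor loses at most $9\epsilon^2n$. Given the earlier signs, everything the algorithm has seen is fixed, while $x[t]$ has variance at least $4p_t(1-p_t)(1-2\epsilon)^2$. Letting $\epsilon\to0$ gives

$$R_n\ge\sum_{t=1}^nE\big[4p_t(1-p_t)\big]. \tag{8}$$

Now take $b=2$.

* With four states, make every pattern live and take $p_t=1/2$. Then $R_n\ge n$.
* With three states, make $(+,+)$ and $(+,-)$ live, with flip probability $p$. Each flip is followed by one copying round. The rate in (8) is $4p(1-p)/(1+p)$, which equals $\rho_3$ at $p=\sqrt2-1$.
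* With two states, make only $(+,+)$ live. Each flip is followed by two copying rounds. The rate is $4p(1-p)/(1+2p)$, which equals $\rho_2$ at $p=(\sqrt3-1)/2$. ∎

In the four-state example the signal is arbitrarily close to fair coin flips, yet the competitor's total loss is arbitrarily small. The side information is a fixed function of the signs of the last three samples. Since the inputs are drawn independently of the algorithm, the bounds also apply to the expected regret of randomized algorithms.

## 4. HIGHER-ORDER PREDICTORS

We next show that no increase in order can replace the fourth state.

**Theorem 5:** *For every $m$, we have $\rho(m,2)\le\rho_3$ and $\rho(m,3)\le0.91$.*

**Proof of Theorem 5:** By Theorem 1, we may assume $m\ge3$.

*Case A.* For $K=2$, the set $G$ lies in a hyperplane and Lemma 4 applies.

For $K=3$, suppose that $J(G)>0.91$. Then $E(1-v_0)<0.09$. By (4) with $\kappa=1.2$, every function $c$ satisfies

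$$P\big(X_t=c(Z_t)\mid Z_t\big)\le0.575+(1-v_t)/1.2.$$

Put the two equations of a codimension-two subspace $U$ in echelon form. For some $1\le a<b\le m$, the event $Z_0\in U$ is the intersection of events

$$F=\{X_{-a}=c(Z_{-a})\},\qquad F'=\{X_{-b}=c'(Z_{-b})\},$$

where $F'$ is determined by $Z_{-a}$. Hence $P(F')\le0.575+0.075=0.65$, and

$$P(F\cap F')\le0.575\cdot0.65+0.075<0.45.$$

Since $G$ is a union of two such subspaces, $J(G)\le P(Z_0\in G)<0.9$, a contradiction. We have shown that

$$J(U\cup U')\le0.91\quad\text{for all subspaces }U,U'\text{ of codimension two.} \tag{9}$$

*Case B.* Suppose, more generally, that a union of proper subspaces $U_j$ carries the source. Let $d$ be the first index such that some $U_j$ does not contain the $d$th coordinate vector. Call $j$ *binding* if $U_j$ does not contain that vector, and *free* otherwise. At least one index is binding.

Whether $Z_d\in U_j$ depends only on $X_0$ and $Z_0$. Let $W_j$ be the subspace of values of $Z_0$ for which some real value of $X_0$ gives $Z_d\in U_j$. For free $j$, the subspace $W_j$ has the same codimension as $U_j$. For binding $j$, its codimension is one less, and the value of $X_0$ is unique. Consequently:

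* the union of the $W_j$ carries the source;
* almost surely, $v_0=0$ unless $Z_0\in W_j$ for a free index or for two binding indices.

First take two subspaces, at least one of codimension two. If one index is free, $v_0$ vanishes outside the corresponding $W_j$. If both are binding, it vanishes outside $W_1\cap W_2$. Each of these sets lies in a hyperplane, so $Ev_0\le\rho_3$. This settles $K=2$.

Now take three subspaces of codimension two. If one index is binding, apply (9) to the two free subspaces $W_j$.

If exactly two are binding, say 1 and 2, then $W_1$ and $W_2$ are hyperplanes. When they differ, apply (9) to $(W_1\cap W_2)\cup W_3$. When they coincide, $W_1\cup W_3$ carries the source, and the result for two subspaces gives $Ev_0\le\rho_3$.

If all three are binding, let $G'$ be the set of points that lie in $W_j$ for at least two indices. Put $p=P(Z_0\in G')$. Then $\sum_jP(Z_0\notin W_j)\le3-2p$. Averaging (5) over the three hyperplanes, with $\kappa=0.91$, gives

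$$Ev_0=J(G')\le0.6\,p+0.91(1-2p/3)\le0.91. \qquad ∎$$

Theorems 1, 3, 4 and 5 establish the threshold $m\ge3$, $K\ge4$. Below that threshold, the order can still matter beyond three, as the next bound exceeds $\rho_2$.

**Theorem 6:** *For $m\ge4$, we have $\rho(m,2)\ge4/7$.*

**Proof of Theorem 6:** Use (8) with $b=3$, the single live pattern $(+,+)$, and flip probability $1/2$. The triple $(\tau_{t-1},\tau_{t-2},\tau_{t-3})$ is an irreducible Markov chain on five values. Its stationary law gives mass $2/7$ to each of the live values $(+,+,+)$ and $(+,-,+)$. It gives mass $1/7$ to each of $(-,+,+)$, $(-,+,-)$ and $(+,+,-)$. ∎

## 5. PREDICTION FROM A ZERO INITIAL WINDOW

The four-state example leaves no state free to handle the rise of the signal from zero. At order three, this has a linear cost. Let $\rho_4=0.873\ldots$ be the unique root in $(0,1)$ of

$$\rho-4(1-\sqrt\rho)=(1-\rho/4)^2.$$

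With $\kappa_4=4(1-\sqrt{\rho_4})=0.262\ldots$, we have

$$(1-\kappa_4/4)^2=\rho_4,\qquad(1-\rho_4/4)^2=\rho_4-\kappa_4. \tag{10}$$

**Lemma 5:** *Let $m=3$.*

*(a) If $G$ lies in a union of three lines, then $J(G)\le\rho_4$ for every source.*

*(b) If a union of four lines carries a source with $Ev_0>\rho_4$, then each line meets the cone*

$$\mathcal C=\{y:|y_1|\ge1.1\max(|y_2|,|y_3|)\}$$

*only at the origin.*

**Proof:** Put $\zeta=P(X_0=0)$, so that $Ev_0\le1-\zeta$. We will twice use

$$\min\{\zeta+\rho_3,\ 1-\zeta\}\le(1+\rho_3)/2<\rho_4. \tag{11}$$

(a) We may take $G$ to be the whole union. Choose $\ell$ as in (S), and write $G_t=\{Z_t\in G\}$ and $H_t=\{Z_t\in H_\ell\}$. By (S) and (4), for $0\le\kappa\le2$,

$$v_0\le(1-\kappa/4)^2+\kappa P(G_1^c\mid Z_0)\quad\text{on }H_0^c. \tag{12}$$

If $\ell=\mathbb R\times\{0\}$, then $P(H_0)=\zeta$. Taking $\kappa=\rho_3$ in (12) gives $J(G)\le\zeta+\rho_3$, and (11) applies.

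Otherwise $H_1=\{X_0=rX_{-1}\}$ for some $r$. On $H_0$, use (4) with $c=rX_{-1}$ and $\kappa=\kappa_4$. On $H_0^c$, use (12) with $\kappa=\rho_4$. By (10),

$$J(G)\le\rho_4P(G_0)-\kappa_4P(G_0\cap H_0^c)+\kappa_4P(H_0\cap H_1^c)+\rho_4P(H_0^c\cap G_1^c).$$

Also,

$$P(H_0\cap H_1^c)\le P(G_1\cap H_1^c)+P(H_0\cap G_1^c).$$

Stationarity and $\kappa_4\le\rho_4$ now give $J(G)\le\rho_4P(G_0)+\rho_4P(G_1^c)=\rho_4$.

(b) By (a), no three of the lines carry the source. Each line therefore has positive probability away from the origin.

If (S) applied for some $\ell$, we would have $Ev_0=J(H_\ell)\le\rho_3$. So the four shadows consist of two lines $\ell,\ell'$, each occurring twice, and $H_\ell\cup H_{\ell'}$ carries the source. If either shadow were $\mathbb R\times\{0\}$, we would have $Ev_0\le\zeta+\rho_3$, which (11) excludes. Hence there are $r,r'$ such that

$$X_t\in\{rX_{t-1},\,r'X_{t-1}\}\quad\text{almost surely.}$$

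Suppose that $\max(|r|,|r'|)\ge1.1$. Positive conditional variance requires both candidate values to lie in $[-1,1]$, and so requires $|X_{t-1}|\le1/1.1$. With $p=P(|X_0|\le1/1.1)$, we get

$$Ev_0\le\min\{p,\ 1-p+p/1.21\}<0.86,$$

a contradiction. Thus $|r|,|r'|<1.1$, and almost surely $Z_0$ is zero or lies outside $\mathcal C$. Each line contains a point outside $\mathcal C$, which proves the claim. ∎

**Theorem 7:** *We have $R_n^0(3,4)\le\rho_4n+o(n)$.*

The proof balances two ways of leaving zero. A sudden rise gives one state a second independent window. A slow rise spends many rounds at negligible amplitude.

**Proof of Theorem 7:** For $1\le u\le n$, define a variant $\mathcal A_u$ of $\mathcal A$. Immediately after the fourth new round, it adjoins $z_u$ to $V_{s[u]}$, provided that round $u$ has occurred and this raises the dimension from one to two. Lemma 3 holds unchanged for $\mathcal A_u$, since the extra step falls between epochs. Aggregate $\mathcal A,\mathcal A_1,\dots,\mathcal A_n$, at a cost of $O(\ln n)$.

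Suppose that, for some $\epsilon>0$, the aggregate has regret at least $(\rho_4+\epsilon)n$ along a sequence of inputs with $z_1=0$ and $n\to\infty$. Apply Lemma 3 to $\mathcal A$. By (2), some epoch has $J(G)>\rho_4$. By Lemma 5(a), all four $V_i$ are lines in this epoch, so it directly follows the fourth new round. The limiting lines carry the source, and by Lemma 5(b) they meet the closed cone $\mathcal C$ only at zero. Thus there is $c>0$ such that, for large $n$, the lines of this epoch satisfy

$$\operatorname{dist}(y,V_i)\ge c\|y\|\qquad(y\in\mathcal C,\ 1\le i\le4). \tag{13}$$

Let $M_t=\max_{r\le t}|x[r]|$, so that $M_0=0$. Call $t$ a *jump* if $|x[t]|>1.1M_{t-1}$. Let $t_1$ be the first new round. Then $M_{t_1-1}>1/(n\sqrt3)$. The first nonzero sample is a jump, so there is a last jump $u-1$ before $t_1$. Put $a=|x[u-1]|$. Since $M_{t_1-1}\le a\cdot1.1^{t_1-u}$,

$$\ln(1/a)\le t_1\ln1.1+O(\ln n).$$

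The window $z_u$ lies in $\mathcal C$ and has norm at least $a$. By (13), the variant $\mathcal A_u$ performs its extra step, and Lemma 1 applies to state $s[u]$ with $h_1>1/n$ and $h_2\ge ca$. The excess loss of $\mathcal A_u$ on all regular rounds is therefore at most

$$6\ln(1/a)+O(\ln n)\le0.58\,t_1+O(\ln n).$$

Now apply Lemma 3 to $\mathcal A_u$. In the epoch before $t_1$, every $V_i$ is zero, so the limiting source is zero and the loss is $o(n)$. In every other epoch, $G$ lies in a union of three lines. Before the fourth new round, at most three subspaces are nonzero, and afterward all rounds in state $s[u]$ are regular. By Lemma 5(a), the regret of $\mathcal A_u$ along a further subsequence is at most

$$0.58\,t_1+\rho_4(n-t_1)+o(n)\le\rho_4n+o(n).$$

This contradicts the assumed regret of the aggregate. ∎

The last theorem matches this bound and transfers the other lower bounds to a zero initial window.

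**Theorem 8:** *Let $m\ge3$. For $K\in\{2,3,4\}$, we have $R_n^0(m,K)\ge\rho_Kn-o(n)$. For $m\ge4$, we also have $R_n^0(m,2)\ge4n/7-o(n)$. For $K\ge5$ and every $n\ge1$, we have $R_n^0(m,K)=n-1$.*

**Proof of Theorem 8:** Whenever construction (6) has a copying state, shift time so that $x[-b],\dots,x[0]$ are the first samples, and assign them to that state. This changes the lower bound (8) by $O(1)$, which proves the assertions for $K=2,3$.

For $K=4$, take $b=2$ and three live patterns. Use flip probability $p=1/2-\kappa_4/8$ at $(+,+)$ and $(+,-)$, and $p'=1/2-\rho_4/8$ at $(-,+)$. The pattern $(-,-)$ uses the copying state. By (10),

$$4p(1-p)=\rho_4+\kappa_4p,\qquad4p'(1-p')=\rho_4-\kappa_4+\rho_4p'.$$

A cycle between successive rounds with $\tau_{t-1}=1$ has mean length $1+p+pp'$. Its mean contribution to (8) is

$$4p(1-p)+p\cdot4p'(1-p')=\rho_4(1+p+pp').$$

The rate is therefore $\rho_4$.

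For $K\ge5$, use the four-state construction with all signs independent and fair, including $\sigma_{-2},\sigma_{-1},\sigma_0$. Shift time as above, keep the first $n$ samples, and assign the first three rounds to a fifth state. The second and third windows are linearly independent, so this state can fit the second and third samples exactly. The competitor loses at most $1+9\epsilon^2n$, while any algorithm has expected loss at least $(1-2\epsilon)^2n$. Hence $R_n^0\ge n-1$.

Conversely, every competitor predicts zero in the first round, so predicting zero throughout has regret at most $n-1$. ∎

Since $R_n^0\le R_n$, the upper bounds of Sections 2–4 also hold from a zero window. This determines the rate for all $m\le3$ and all $K$ under both conventions.

## 6. REFERENCES

[1] S. S. Kozat and A. C. Singer, "Min-max optimal universal prediction with side information," *Proc. IEEE ICASSP*, 2004.

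[2] A. C. Singer, S. S. Kozat and M. Feder, "Universal linear least squares prediction: upper and lower bounds," *IEEE Trans. Inform. Theory*, vol. 48, no. 8, pp. 2354–2362, 2002.

[3] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, pp. 213–248, 2001.

[4] P. Gaillard, S. Gerchinovitz, M. Huard and G. Stoltz, "Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss," *Proc. Algorithmic Learning Theory*, 2019. arXiv:1805.11386.

[5] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[6] W. Kotłowski, "Scale-invariant unconstrained online learning," *Proc. Algorithmic Learning Theory*, 2017. arXiv:1708.07042.
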